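# Asymptotically Tight Bounds on the Oblivious Transfer Capacity of Two Families of Generalized Erasure Channels against Malicious Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The oblivious transfer (OT) capacity of a noisy channel is the best rate at which it yields string OT with information-theoretic security. For a generalized erasure channel (GEC) with erasure probability $p<1/2$, Dowsley and Nascimento achieved the rate $pC(W_0)$ against malicious adversaries, where $C(W_0)$ is the Shannon capacity of the non-erased part. We exceed this rate for two families of GECs, and our rates are asymptotically optimal in both.

The first family erases an $m$-bit symbol with probability $p<1/2$, and otherwise replaces it by a uniform symbol with probability $q\in(0,1)$. We prove that its malicious OT capacity is
$$m\Big[p(1-q)+q\Big(1-\big(2p+(1-2p)\sqrt q\big)^2\Big)\Big]+O(\log m).$$
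The earlier bound gives only the first term in the bracket. For large $m$ this capacity is strictly below the passive one, which never happens when $p\ge1/2$.

The second family consists of the binary-input channels whose likelihood ratios are at most $(1+\rho)/(1-\rho)$. Their malicious OT capacity is at least $1-6\rho^{2/3}$ times their Shannon capacity, whatever the erasure probability.

## 1 Introduction

Crépeau and Kilian [5] discovered that channel noise suffices for unconditionally secure oblivious transfer. In one-out-of-two string OT, Alice holds $S_0,S_1\in\{0,1\}^k$ and Bob holds a bit $c$. He must obtain $S_c$ and nothing about the other string, while she must learn nothing about $c$. Every two-party computation reduces to this task [14], so its cost in channel uses is a basic quantity.

**OT Capacity.** Nascimento and Winter [17] defined the OT capacity. For passive adversaries, who follow the protocol, upper bounds are due to Ahlswede and Csiszár [1] and to Rao and Prabhakaran [20]. The passive lower bounds of [1] have been raised by recursive erasure emulation [23], polarization [22] and reverse reconciliation [15]. These three works do not treat malicious adversaries, who may deviate arbitrarily. Against such adversaries the binary symmetric channel is known to give positive rates [13, 18], with no matching upper bound.

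**Generalized Erasure Channel.** A GEC erases its input with a probability $p$ that does not depend on the input, and otherwise acts as a channel $W_0$. For $p\ge1/2$ the passive capacity is $(1-p)C(W_0)$ [1], and Pinto et al. [19] showed that malicious behavior does not lower it. For $p<1/2$, Dowsley and Nascimento [10] reached the passive rate $pC(W_0)$ of [1] against malicious adversaries and left the capacity open. We know of no later explicit malicious bound for general GECs. Their rate draws on the erasures alone and makes no use of the noise in $W_0$.

**Our contribution.** We use that noise as well. The obstacle is that Alice can imitate it. If she corrupts a few symbols, Bob cannot notice, and she then knows where some of his errors are. We give a protocol that tolerates this attack, and a converse showing that on large symmetric alphabets it pays no more than the attack forces.

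- For the symmetric channel with errors and erasures on $m$-bit symbols, we determine the malicious capacity within $O(\log m)$ bits, for all $p<1/2$ and $0<q<1$ (Theorem 2). At $p=0.1$ and $q=0.25$ it is $0.235\,m$ to first order. The bound of [10] is $0.075\,m$, and passive parties can reach $0.325\,m$.
- For very noisy binary-input channels, the ratio of the malicious OT capacity to the Shannon capacity tends to $1$ (Theorem 3). The bound of [10] gives the ratio $p/(1-p)$.

Both lower bounds come from a reduction that applies to any channel (Theorem 4), but we evaluate it only for these two families. We make no claim about computational efficiency.

Several ingredients are borrowed:

- Bob is checked by interactive hashing, following Crépeau and Savvides [7] and [10].
- Auditing Alice through error statistics goes back to Crépeau [4].
- Tolerating a few compromised instances is the idea of OT combiners [12, 13].
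- Our subspaces are inspired by interference alignment [3].
- The proof of Theorem 3 uses the complementary pairs of [6] and a variant of the passive parity recursion of [23].

## 2 Preliminaries

### 2.1 Notation

Logarithms are in base 2, $\bar b=1-b$, and $C(W)$ is the Shannon capacity of $W$. Statistical distance is written $\mathsf{SD}$. "With overwhelming probability" (w.o.p.) means except with probability negligible in the number $n$ of channel uses. We use Azuma's inequality and Hoeffding's inequality, the latter also for sampling without replacement.

A random vector is *$t$-wise uniform* if any $t$ of its coordinates are independent and uniform. For a subspace $\mathcal N\subseteq\mathbb F_2^N$ and a set $\mathcal S$ of coordinates, $\mathrm{rk}_{\mathcal S}\mathcal N$ is the dimension of the restriction of $\mathcal N$ to $\mathcal S$. We put $\mathrm{nul}_{\mathcal S}\mathcal N=\dim\mathcal N-\mathrm{rk}_{\mathcal S}\mathcal N$.

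### 2.2 Entropy and Extractors

The next statement is the average-case Leftover Hash Lemma [9], applied after conditioning on an event.

**Lemma 1.** Let $K,Z$ be random variables and $\mathcal E$ an event with $\sum_z\max_y\Pr[\mathcal E,Z=z,K=y]\le2^{-\mu}$. Let $h$ be drawn independently from a 2-universal class with $k$-bit outputs, and let $U_k$ be an independent uniform string. Restricted to $\mathcal E$, the laws of $(h(K),h,Z)$ and $(U_k,h,Z)$ are at distance at most $2^{(k-\mu)/2}$.

### 2.3 Interactive Hashing

**Lemma 2 ([2, 21]).** For every $d$ there is a protocol over a noiseless channel in which Bob inputs $w\in\{0,1\}^d$, and whose transcript determines two distinct strings, with the following properties.

1. If Bob is honest, one of the strings is $w$. Whatever Alice does, the transcript has the same probability under either string as his input.
2. If both parties are honest, the other string is uniform among the strings different from $w$.
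3. If Alice is honest, then for every fixed set $\mathcal G$ and every strategy of Bob, both strings lie in $\mathcal G$ with probability at most $16|\mathcal G|2^{-d}$.

### 2.4 Aligned Subspaces

Given subspaces $\mathcal N_0,\mathcal N_1\subseteq\mathbb F_2^N$, define
$$\Delta_b(\mathcal S)=\big(N-|\mathcal S|-\mathrm{nul}_{\mathcal S}\mathcal N_b\big)+\mathrm{nul}_{\mathcal S}\mathcal N_{\bar b},\qquad
\phi_b(\mathcal S)=\mathrm{nul}_{\mathcal S}(\mathcal N_0+\mathcal N_1)-\mathrm{nul}_{\mathcal S}\mathcal N_b .$$

Suppose that $x\in\mathbb F_2^N$ is known on $\mathcal S$. These quantities then count remaining possibilities, on a logarithmic scale.

- The first summand of $\Delta_b$ counts the possible cosets $x+\mathcal N_b$.
- The second counts the possible $x$ once $x+\mathcal N_{\bar b}$ is also known.
- $\phi_b$ counts the possible cosets $x+\mathcal N_b$ once $x+\mathcal N_0+\mathcal N_1$ is also known.

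In particular $0\le\Delta_b\le2N$. Adding a coordinate to $\mathcal S$ never increases $\Delta_b$, and decreases it by at most 2.

**Lemma 3.** Let $v$ be a random variable with finite range and let $\lambda\ge1$. For $b=0,1$, let $G_b(v)\subseteq\mathbb F_2^\lambda$ have density $g_b(v)$. Fix $t$ and $\delta>0$. Let $N=N_1N_2$, where $N_2$ is a large enough power of two and $N_1$ is a power of two large enough in terms of $N_2$.

Then there are $t$-wise uniform *masks* $M_0,M_1\in(\mathbb F_2^\lambda)^N$, and a rule assigning subspaces $\mathcal N_0,\mathcal N_1$ to each sequence $(v_z,u_z)_{z\le N}$, with the following property. Suppose the $v_z$ are copies of $v$, the $u_z$ are uniform in $\mathbb F_2^\lambda$, and all are independent of each other and of the masks. Then $\mathcal S_b=\{z:u_z+M_{b,z}\in G_b(v_z)\}$ satisfies
$$\mathbb E\,\Delta_b(\mathcal S_b)\le N\big(\mathbb E[(1-g_0(v))(1-g_1(v))]+\delta\big),\qquad \mathbb E\,\phi_b(\mathcal S_b)\le\delta N .$$

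The proof is in the Appendix.

## 3 Security Model

Alice may use a discrete memoryless channel $W$, with finite alphabets, $n$ times. The parties may exchange noiseless messages before, between and after these uses. Missing or malformed messages are replaced by defaults.

**Definition 1 ([1]).** $W$ is a *GEC* if it has a designated set of outputs, the erasures, whose probabilities do not depend on the input. Their total probability is $p$, and $W_0$ is the channel conditioned on no erasure.

As in [10], we use the conditions of Crépeau and Wullschleger [8]. Write $S=(S_0,S_1)$ and $I_{Stat}(X;Y|Z)=\mathsf{SD}(P_{XYZ},P_ZP_{X|Z}P_{Y|Z})$. Let $U$ and $V$ be the outputs of Alice and Bob.

**Definition 2.** A protocol has *error* $\varepsilon$ if the following hold for every distribution of the inputs $(S,C)$.

- (Correctness) If both parties are honest, then $\Pr[V=S_C]\ge1-\varepsilon$.
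- (Security for Alice) If Alice is honest, then for every strategy of Bob there is a random bit $C'$ with $I_{Stat}(S;C'|C)\le\varepsilon$ and $I_{Stat}(S;V|C,C',S_{C'})\le\varepsilon$.
- (Security for Bob) If Bob is honest, then $I_{Stat}(C;U|S)\le\varepsilon$ for every strategy of Alice.

The capacity $C_{OT}(W)$ is the supremum of the rates $k/n$ achievable with negligible error.

## 4 OT Capacity of GEC

We begin with what is known.

**Theorem 1 ([1, 10, 19]).** Every GEC has OT capacity at least $\min\{p,1-p\}C(W_0)$, against passive and against malicious adversaries, with equality if $p\ge1/2$. The OT capacity of any channel is at most its Shannon capacity.

Let $W_{m,p,q}$ be the GEC on $\{0,1\}^m$ that *erases* its input with probability $p$, *replaces* it by a uniform string with probability $(1-p)q$, and *keeps* it otherwise. Here Theorem 1 gives at most $p(1-q)m$ when $p<1/2$. Put
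$$\zeta=2p+(1-2p)\sqrt q,\qquad \Phi(p,q)=p(1-q)+q(1-\zeta^2).$$

**Theorem 2.** For $0\le p<1/2$, $0<q<1$ and $m\ge2$,
$$m\,\Phi(p,q)-2\log m-7\;\le\; C_{OT}(W_{m,p,q})\;\le\; m\,\Phi(p,q)+2\log3 .$$

**Corollary 1.** For fixed $0\le p<1/2$ and $0<q<1$, the passive OT capacity of $W_{m,p,q}$ exceeds the malicious one by $\Omega(m)$ as $m\to\infty$.

**Theorem 3.** Let $W$ have binary input, and suppose that $|W(y|0)-W(y|1)|\le\rho\,(W(y|0)+W(y|1))$ for all $y$. Then
$$(1-6\rho^{2/3})\,C(W)\le C_{OT}(W)\le C(W).$$

For a GEC the hypothesis of Theorem 3 concerns only $W_0$, and $C(W)=(1-p)C(W_0)$.

### 4.1 The Protocol

The protocol is built on a subroutine of constant size. It delivers packets to Bob at random, and Alice can tamper with it only at a statistical price.

**Definition 3.** A *packet scheme* is a fixed finite protocol that uses $W$ $\ell$ times and in which Bob has an input bit $b$, the *type*. Alice ends with packets $x_1,\dots,x_B\in\{0,1\}^a$. Bob ends with estimates $\hat x_i$, flags $F_i\in\{0,1\}$ and a real *score*. The noiseless messages determine a *class* $v_i$ for each packet.

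Alice's *record* consists of her channel inputs and the noiseless messages. Some records, which an honest Alice never produces, are declared *irregular*. There must be numbers $g_b(v)$, $\tau$ and $H^*$ such that:

- **(P1)** For every strategy of Alice, the law of the record does not depend on $b$.
- **(P2)** Given any regular record, the flags are independent and $\Pr[F_i=1]=g_b(v_i)$.
- **(P3)** For $b=0$, the expected score is $0$ if Alice is honest. For every strategy of hers it is at most $-\Pr[\text{the record is irregular}]$.
- **(P4)** If both parties are honest, then $\Pr[F_i=1,\hat x_i\ne x_i]\le\tau$ for all $i$ and $b$.
- **(P5)** If Alice is honest, the entropy of $(x_1,\dots,x_B)$ given Bob's view is at least $H^*$, whatever he does.

With expectations taken in an honest run, set
$$\nu=\sum_{i=1}^B\mathbb E\big[(1-g_0(v_i))(1-g_1(v_i))\big],\qquad R^*=H^*-a\nu-B\big(\log(a+1)+3+3a\tau\big).$$

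**Theorem 4.** If $W$ has a packet scheme with these parameters, then $C_{OT}(W)\ge R^*/\ell$.

Assume $R^*>0$. By randomly resetting some flags to $0$, Bob can make every $g_b(v)$ a multiple of $2^{-\lambda}$. This raises $\nu$ by at most $2B2^{-\lambda}$, which is arbitrarily small. So we may fix sets $G_b(v)\subseteq\mathbb F_2^\lambda$ of density $g_b(v)$.

**Protocol 1.**

1. **(Parameter Setting)** Fix a small $\delta>0$. Apply Lemma 3, with accuracy $\delta/B$ and a common $N$, to each of $v_1,\dots,v_B$. Let $t=t(n)\to\infty$ so slowly that $N\le\log n$. Put $\kappa=\lceil\frac12\log n\rceil$, $J=s2^\kappa$ and $n'=JN+\lceil n^{3/4}\rceil$, where $s$ is the largest integer with $\ell n'\le n$. For large $n$ we have $s\ge n^{1/3}$ and $JN=(1-o(1))n/\ell$.

2. **(Partitioning)** Bob secretly and uniformly divides $n'$ runs of the scheme into $\lceil n^{3/4}\rceil$ *audit runs* and $J$ ordered *groups* of $N$ runs. The groups are arranged in $s$ *batches* of $2^\kappa$ groups. He draws a uniform $w\in\{0,1\}^{s\kappa}$, which selects one group from each batch. Audit runs get type $0$, selected groups get type $\bar c$, and all other groups get type $c$.

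3. **(Channel Usage)** The parties execute the runs one after another.

4. **(Audit)** Bob aborts if the average score of the audit runs is below $-n^{-1/4}$. Otherwise he reveals the partition, but not the types.

5. **(Masking)** The $N$ packets with the same index in a group form a *frame*. In a frame of type $b$, Bob gives each packet a label. It is uniform in $G_b(v)$ if the packet is flagged and uniform in the complement otherwise. (If the required set is empty, which needs an irregular run, the label is arbitrary.) He sends $u=\text{labels}+M_b$, with a fresh mask for each frame. The classes and $u$ determine the subspaces of the frame. For a set $\mathcal S$ of packets, let $\Delta_b^j(\mathcal S)$ be the sum of $\Delta_b$ over the frames of group $j$.

6. **(Interactive Hashing)** Bob sends $w$ by interactive hashing. He names the two outputs $w_0,w_1$ so that $w_{\bar c}=w$, and announces this naming.

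7. **(Checking)** In every batch where $w_0$ and $w_1$ differ, Bob *opens* the two selected groups by sending his estimates of all their packets. Let $\mathcal C$ be the set of packets for which he sent the right value. Alice aborts unless, for both $b$,
$$\sum_{j\text{ selected by }w_b}\Delta_b^j(\mathcal C)\le sN(\nu+2B\tau+2\delta).$$

8. **(Strings Transmission)** Let $x$ be the list of all packets in groups, and view each frame as $a$ vectors in $\mathbb F_2^N$. Let $K_b$ be the list of their cosets modulo $\mathcal N_b$, and $\Sigma$ the list of their cosets modulo $\mathcal N_0+\mathcal N_1$. Alice draws independent 2-universal functions $f_0,f_1$ with $k'$-bit outputs and $h_0,h_1$ with $k$-bit outputs, where
$$k'=\lceil JN(B+aB\tau+4a\delta)\rceil,\qquad k=\lfloor JN(R^*-11a\delta)\rfloor .$$
She sends these functions and $\Sigma$, together with $f_b(K_b)$ and $S_b\oplus h_b(K_b)$ for $b=0,1$.

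9. **(Output)** Bob considers all strings that agree with $\Sigma$ and differ from his estimates in at most $JN(B\tau+\delta)$ flagged packets. He lists the values of $K_c$ that they give. If exactly one matches $f_c(K_c)$, he uses it to decrypt $S_c$. Otherwise, or after an abort, he outputs $0^k$.

The rate tends to $(R^*-11a\delta)/\ell$. So Theorem 4 follows once we show that the error is negligible.

**Correctness.** Honest scores are independent and bounded with mean $0$, so the audit is passed w.o.p.

By (P2), the labels are independent, uniform and independent of the classes. Hence $u$ is uniform and independent of the classes and the mask, and the flagged packets of a frame of type $b$ form the set $\mathcal S_b$ of Lemma 3.

An opened group selected by $w_b$ has type $b$. By Lemma 3 and (P4), it satisfies $\mathbb E\Delta^j_b(\mathcal C)\le N(\nu+\delta+2B\tau)$. By Lemma 2(2), the strings $w_0,w_1$ agree in more than $\delta s/(8B)$ batches with probability at most $2^{s+1}2^{-\kappa\delta s/(8B)}$. Each batch where they agree contributes at most $2NB$ to the sum in Step 7. Groups are independent, so Hoeffding's inequality shows that Step 7 is passed w.o.p.

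In the same way, w.o.p. at most $JN(B\tau+\delta)$ flagged estimates are wrong, and the values of $\phi_c$ at the flagged sets sum to at most $2\delta JN$. (Only $s=o(J)$ groups have the other type.) Bob's list then contains $K_c$, and its size is at most
$$2^{JNB}\cdot2^{aJN(B\tau+\delta)}\cdot2^{2a\delta JN}\le 2^{k'-a\delta JN}.$$
So w.o.p. no other entry matches $f_c(K_c)$.

**Security for Bob.** Fix Alice's inputs and coins, and let $\Gamma$ be the list of her records. Applying (P1) run by run shows that $\Gamma$ is independent of the partition, $w$ and $c$. Given $\Gamma$ and the types, Bob's data in different runs are independent, and the law of each run's data depends only on its record and type.

Let $\mu_i$ be the mean score of run $i$ under type $0$, given its record. Let $n_{\rm irr}$ be the number of irregular runs. By (P1), (P3) and Azuma's inequality, w.o.p.
$$\sum_i\mu_i\le-n_{\rm irr}+n'n^{-1/4}.$$
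The audit runs are a uniform sample independent of $\Gamma$, so w.o.p. their average score is within $n^{-1/4}$ of $\frac1{n'}\sum_i\mu_i$. Thus, up to a negligible event, Bob aborts whenever $n_{\rm irr}>3n'n^{-1/4}$.

If instead $n_{\rm irr}\le3n'n^{-1/4}$, then some group contains more than $t$ irregular runs with probability at most $J(3Nn^{-1/4})^{t+1}$. This is negligible because $t\to\infty$.

The joint law of $\Gamma$, the partition and the audit verdict does not depend on $(w,c)$. So it suffices to fix values of these three for which the audit is passed and every group has at most $t$ irregular runs.

In each frame, the labels of regular runs are independent and uniform by (P2). The remaining labels, at most $t$ of them, are hidden by the mask. So the vectors $u$ of a group are jointly uniform under either type.

Now fix the rest of Alice's view, including the ordered pair $(w_0,w_1)$, and compare its probability under $c=0$ and $c=1$.

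- The view requires $w=w_{\bar c}$, which has the same probability in both cases.
- The hashing transcript has the same probability in both cases, by Lemma 2(1).
- An opened group selected by $w_b$ has type $b$ in both cases, so its messages have the same law.
- Every other group contributes only uniform vectors $u$.

The two probabilities are equal. Bob sends nothing after Step 7, so Alice's view is independent of $c$ up to a negligible distance.

**Security for Alice.** Fix Bob's input and coins, and let $Y$ be his view after Step 3. It determines his messages in Steps 4 and 5. (If he aborts, we use default values for these.) Given $Y$, Alice's data in different runs are independent, and the posterior law of each run's data depends only on what Bob saw and sent in that run.

Let $\iota_i$ be minus the logarithm of the posterior probability of the packets of run $i$. Given the earlier runs, $\mathbb E\iota_i\ge H^*$ by (P5), and $\Pr[\iota_i>aB+y]\le2^{-y}$ for all $y \ge 0$. Truncating at a large constant and applying Azuma's inequality gives $\sum_i\iota_i\ge n'(H^*-\delta/2)$ w.o.p.

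Given $Y$, the packets of the audit runs take at most $2^{aB\lceil n^{3/4}\rceil}$ values. So w.o.p. these runs contribute at most $2aB\lceil n^{3/4}\rceil$ to the sum. Therefore, w.o.p.,
$$P(x|Y)\le2^{-JN(H^*-\delta)}.\tag{1}$$

Call a packet *heavy* if its actual value has posterior probability at least $1/a$ given $Y$. Let $\mathcal K$ be the set of heavy packets. Put
$$D_b=\sum_{j=1}^J\Delta^j_b(\mathcal K),\qquad\theta=\nu+2B\tau+2B/a .$$
Let $C'$ be the index $b$ minimizing $D_b$, with ties going to $0$. This bit is determined without reference to $S$, which gives the first condition on $C'$. For the second we distinguish two cases.

*Case 1: $D_{C'}>JN(\theta+5\delta)$.* We show that the probability of this case occurring and Alice accepting is negligible.

Fix $Y$ and $x$. Let $\mathcal G$ be the set of strings $w$ such that, for some $b$, the sum of $\Delta_b^j(\mathcal K)$ over the groups selected by $w$ is at most $sN(\theta+4\delta)$. For uniform $w$, each of these two sums has $s$ independent terms in $[0,2NB]$ and mean above $sN(\theta+5\delta)$. So $\mathcal G$ has density $2^{-\Omega(s)}$. By Lemma 2(3), w.o.p. some output $w_b$ is outside $\mathcal G$.

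Given $Y$, the hashing transcript is independent of $x$. Hence each value sent in Step 7 is correct for a non-heavy packet with probability below $1/a$, and different runs are independent. W.o.p., for both $b$, at most $sN(B/a+\delta)$ such packets lie in the groups selected by $w_b$.

Each of them lowers $\Delta_b$ by at most 2. For the output outside $\mathcal G$, the sum tested in Step 7 therefore exceeds
$$sN(\theta+4\delta-2B/a-2\delta)=sN(\nu+2B\tau+2\delta),$$
and Alice aborts.

*Case 2: $D_{C'}\le JN(\theta+5\delta)$.* Let $\mathcal E$ be the event that this case occurs, (1) holds and Alice accepts.

Fix $Y$. A packet has at most $a$ heavy values, so the pair $(\mathcal K,x_{\mathcal K})$ takes at most $(a+1)^{JNB}$ values. Fix this pair too; it determines $C'$. By Section 2.4, $K_{C'}$ then has at most $2^{ae}$ possible values, and each value of $K_{\bar C'}$ is compatible with at most $2^{ae'}$ strings $x$, where $e+e'=D_{C'}$.

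Let $Z$ consist of $Y$, the hashing transcript, $\mathcal K$, $x_{\mathcal K}$, $K_{C'}$, $f_0$, $f_1$ and $f_{\bar C'}(K_{\bar C'})$. The last item takes at most $2^{k'}$ values. By (1),
$$\sum_z\max_y\Pr[\mathcal E,Z=z,K_{\bar C'}=y]\le2^{k'}(a+1)^{JNB}\,2^{aJN(\theta+5\delta)}\,2^{-JN(H^*-\delta)}\le2^{1-k-a\delta JN}.$$

By Lemma 1, on $\mathcal E$ the pad $h_{\bar C'}(K_{\bar C'})$ can be replaced by an independent uniform string at negligible cost. The rest of Bob's view is determined by $Z$, $h_0$, $h_1$ and $S_{C'}$, since $K_{C'}$ determines $\Sigma$.

Outside $\mathcal E$, up to a negligible event, Alice aborts before using $S$. So Bob's view is negligibly close to one that depends on $S$ only through $S_{C'}$. This completes the proof of Theorem 4. ∎

### 4.2 Maximizing the Oblivious Transfer Rate

**Proof of the lower bound in Theorem 2.** Put
$$r=\lceil\log m\rceil,\qquad q'=q(1-2^{-r}),\qquad\sigma=\sqrt{q'},\qquad\zeta'=2p+(1-2p)\sigma .$$
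We build a packet scheme with $\ell=B=1$ and $a=m-r$.

Alice sends a uniform symbol through the channel and then announces its first $r$ bits. The other bits are the packet. The record is irregular if the announcement is false.

A non-erased output *passes* if it agrees with the announcement, and *fails* otherwise. Bob sets $F=1$ exactly when the output passes, and his estimate is its last $a$ bits. With type $b$, he announces a class $v\in\{0,1,*\}$ as follows.

- An erasure gets class $\bar b$.
- A non-erased output is *reserved* with probability $p/(1-p)$, and then gets class $b$.
- An unreserved output that passes gets, with probability $2p/(\zeta'(1+\sigma))\le1$, a uniform class in $\{0,1\}$.
- In all remaining cases the class is $*$.

Whatever Alice does, erasure and reservation each have probability $p$, and the last two rules do not involve $b$. This gives (P1).

For a true announcement, a non-erased output fails with probability $q'$, regardless of the symbol sent. This gives (P2). Using $1-\zeta'=(1-2p)(1-\sigma)$, we obtain:

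| class $v$ | $\Pr[v]$ | $\Pr[v,\,F=0]$ | $1-g_b(v)$ |
|---|---|---|---|
| $\bar b$ | $p/\zeta'$ | $p$ | $\zeta'$ |
| $b$ | $p/\zeta'$ | $pq'$ | $\zeta'q'$ |
| $*$ | $(1-2p)\sigma/\zeta'$ | $(1-2p)q'$ | $\zeta'\sigma$ |

In every class $(1-g_0)(1-g_1)=q'\zeta'^2$. Hence $\nu\le q\zeta^2$.

A false announcement raises the probability of failing from $(1-p)q'$ to $(1-p)(q'+1-q)$. So (P3) holds with the score
$$\frac{(1-p)q'-\mathbf 1[\text{fail}]}{(1-p)(1-q)}.$$
Property (P4) holds with $\tau=2^{-r}\le1/m$. The output carries at most $(1-p)(1-q)m$ bits of information about the symbol, and the announcement carries at most $r$. So (P5) holds with $H^*=a-(1-p)(1-q)m$.

Theorem 4 now gives
$$C_{OT}\ge m\big(1-q\zeta^2-(1-p)(1-q)\big)-r-\log(a+1)-6\ge m\Phi-2\log m-7. \qquad∎$$

**Proof of Theorem 3.** The upper bound is part of Theorem 1. For the lower bound, write $W(y|x)=\bar W(y)(1+(-1)^x\rho_y)$, where $\bar W$ is the average of the two rows. Then $|\rho_y|\le\rho$ and $\sum_y\bar W(y)\rho_y=0$. Put $\chi=\sum_y\bar W(y)\rho_y^2$. We may assume $\chi>0$ and $\rho^{2/3}\le1/6$.

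For $|z|\le\rho$ we have $(1+z)\ln(1+z)\le z+z^2/(2(1-\rho))$. Therefore
$$C(W)\le\max_xD\big(W(\cdot|x)\,\|\,\bar W\big)\le\frac{\chi}{2(1-\rho)\ln2}.\tag{2}$$

*The scheme.* Choose $r$ with $2^r\le\rho^{-2/3}<2^{r+1}$. The scheme has a single class, ignores the type, and has further parameters $d$, $B$, $g$ and a binary linear $[d,a]$ code. It handles *items*. An item consists of a bit held by Alice, together with an estimate of that bit and a *bias* $\beta\in[0,1)$ held by Bob.

- *Stage 0.* For each of $2^rdB$ items, Alice draws a uniform bit $\xi$ and sends $\xi$ followed by $\bar\xi$. Thus $\ell=2^{r+1}dB$. From the outputs $y,y'$, Bob forms the maximum likelihood estimate, breaking ties at random. He sets $\beta=|\rho_y-\rho_{y'}|/(1-\rho_y\rho_{y'})$.

- *Stages $1,\dots,r$.* Bob arranges the items in an ordered list of ordered pairs. He chooses uniformly among the arrangements with the most pairs of equal bias. Alice announces the XOR of her bits in each pair. Each pair becomes one item, with the bit and estimate of its first member. If both members had bias $\beta$ and the XOR of their estimates matches the announcement, the new bias is $2\beta/(1+\beta^2)$. Otherwise the new bias is $0$ and the estimate is replaced by a random bit.

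- *Packing.* Bob draws $B$ independent flags, each equal to $1$ with probability $g$. He arranges the $dB$ items in $B$ rows of length $d$. He chooses uniformly among the arrangements in which flagged rows contain only positive biases, or among all arrangements if there is no such one. Alice announces the syndrome of each row, and the bits of the row on a fixed information set form the packet. Bob decodes each row.

The record is irregular if Alice sends two equal inputs for some item in Stage 0, or announces a false XOR.

*Properties (P1) and (P2).* The first is trivial. For the second, call the XOR of an item's bit and estimate its *error*. We claim that, as long as Alice has not deviated:

- the list of (bias, error) pairs is exchangeable and independent of her record;
- given the biases, the errors are independent, each equal to $1$ with probability $(1-\beta)/2$.

After Stage 0 this holds because flipping $\xi$ only swaps the two outputs.

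The probability that Bob picks a given arrangement is a function of the rearranged list. By exchangeability, the arrangement is therefore uniform and independent of the rearranged list. True announcements make the next list a function of the rearranged list and fresh coins. Its law is invariant under permuting the pairs, and the new biases follow from Bayes' rule. This proves the claim.

The same argument shows that the final arrangement is uniform and independent of the flags, which is (P2).

*Property (P3).* In Stage 0, Bob computes $-\sum\rho_y\rho_{y'}$ over the items. Each term has mean $\chi^2$ for complementary inputs and $-\chi^2$ for equal ones.

In Stage $j\ge1$, he counts the pairs whose estimates match the announcement. Suppose Alice has not deviated earlier. Then a pair with biases $\beta,\beta'$ matches with probability $(1+\beta\beta')/2$ if she tells the truth and $(1-\beta\beta')/2$ if she lies. Moreover $\mathbb E[\beta\beta']>0$.

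Rescale these statistics to $T_j\in[0,1]$, with honest means $\bar T_j$. Let $\pi_j$ be the probability that Alice first deviates in Stage $j$. For some constant $\gamma\in(0,1]$,
$$\mathbb ET_j-\bar T_j\le-\gamma\pi_j+\sum_{i<j}\pi_i .$$
Hence $\sum_j(\gamma/4)^j(T_j-\bar T_j)$ has mean at most $-\frac\gamma2(\gamma/4)^r\sum_j\pi_j$. A constant multiple of it is a valid score.

*Property (P5).* Given Bob's arrangements, the packets and the $2^rdB-aB$ announced bits determine all of Alice's initial bits. His channel outputs carry at most $\ell C(W)$ bits of information about those bits. So we may take $H^*=aB-\ell C(W)$.

*Property (P4) and the rate.* Each stage has only a bounded number of pairs of unequal bias. So, as $B\to\infty$, the empirical law of the final biases converges in probability to a law $\mu$ with finite support. Put
$$g^*=\mu(\beta>0),\qquad\eta=\sum_{j=0}^r4^j\rho^2\le\tfrac43\rho^{2/3}.$$

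After Stage 0 we have $\beta\le2\rho$, and
$$\mathbb E\beta^2=\sum_{y,y'}\bar W(y)\bar W(y')\frac{(\rho_y-\rho_{y'})^2}{1-\rho_y\rho_{y'}}\ge\frac{2\chi}{1+\rho^2}.$$
Biases entering Stage $j$ are at most $2^j\rho$. A pair of bias $\beta>0$ keeps a positive bias with probability $(1+\beta^2)/2$, and its new bias has second moment $2\beta^2/(1+\beta^2)$. Consequently
$$g^*\le2^{-r}e^\eta,\qquad\mathbb E_\mu\beta^2\ge2^{r+1}\chi(1-\eta).$$

Take $g<g^*$. As $B\to\infty$, the noise in a flagged row converges in law to that of $d$ uses of a binary-input symmetric channel. Its bias has law $\mu(\cdot\,|\beta>0)$ and is known to the receiver. Its capacity is at least $\mathbb E_\mu\beta^2/(2g^*\ln2)$, and linear codes achieve it [11].

So, by choosing first $d$ and then $B$ large, we can bring $a/d$ arbitrarily close to this capacity and make $\tau$ arbitrarily small. Since $\nu=B(1-g)^2$,
$$\frac{R^*}{\ell}=\frac{ag}{2^{r+1}d}\,(2-g)-C(W)-o(1).$$
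Letting $g\to g^*$ and using (2), we get
$$\frac{C_{OT}(W)}{C(W)}\ge(1-\eta)(1-\rho)(2-g^*)-1\ge1-2\eta-2\rho-g^*.$$
Because $\rho^{2/3}\le1/6$, the three subtracted terms are at most $2.67$, $0.82$ and $2.50$ times $\rho^{2/3}$, respectively. Their sum is below $6\rho^{2/3}$. ∎

### 4.3 The Upper Bound

**Proof of the upper bound in Theorem 2.** Consider any protocol that uses $W_{m,p,q}$ $n$ times and has error $\varepsilon=o(1)$. Let $S_0,S_1$ be independent and uniform, and let $P_b$ be the law of an honest execution with choice bit $b$.

Let $A$ consist of Alice's inputs, her coins and the noiseless transcript $T$. It determines her channel inputs $X_i$. Let $Z_i\in\{\text{erase},\text{replace},\text{keep}\}$ be the action of the channel at use $i$. Define
$$e_{b,i}=P_b(Z_i=\text{erase}\mid A),\qquad f_{b,i}=P_b(Z_i=\text{replace}\mid A).$$
If $A$ is impossible under $P_b$, we let every action be "erase" and let Bob's view be $T$. All $o(1)$ terms below are uniform in $i$.

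*An attack on one position.* Suppose Alice follows the protocol, except that at use $i$ she feeds the channel a fresh uniform symbol, and that she outputs $A$. The $i$-th output is then erased with probability $p$ and uniform otherwise. So under choice $b$ her output has law
$$P_b(A,Z_i=\text{erase})+\tfrac1qP_b(A,Z_i=\text{replace})=P_b(A)\,(e_{b,i}+f_{b,i}/q).$$

Apply Bob's security with a uniform choice bit. It shows that these two laws are within $2\varepsilon$ of each other, and that the same is true of $P_0(A)$ and $P_1(A)$. Hence the quantity
$$d_i=\big|e_{0,i}+f_{0,i}/q-e_{1,i}-f_{1,i}/q\big|$$
has mean $o(1)$ under $P_0$.

*An inequality.* Drop the index $i$ and put $\alpha=\sqrt q-q/2$, so that $0<2\alpha\le1$. We claim that
$$\sqrt{(e_0+f_0)(e_1+f_1)}\ge\alpha(e_0+e_1)+\tfrac12(f_0+f_1)-\sqrt d.\tag{3}$$

Suppose first that $d=0$. By symmetry, assume $y=e_1-e_0\ge0$, so that $f_0=f_1+qy$. With $z=e_0+f_1$, the left side of (3) is
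$$\sqrt{(z+qy)(z+y)}\ge z+\sqrt q\,y .$$
The right side is $2\alpha e_0+f_1+\sqrt q\,y$, which is no larger.

In general, increase one of $e_0,e_1$ by $d$ to reach the previous case. This raises the left side by at most $\sqrt d$ and does not lower the linear terms. So (3) holds.

Under $P_0$, for both $b$, we have $\mathbb Ee_b=p+o(1)$ and $\mathbb Ef_b=(1-p)q+o(1)$. Also $2\alpha p+(1-p)q=\sqrt q\,\zeta$. Taking expectations in (3) and applying Jensen's inequality gives
$$\mathbb E\big[(e_{0,i}+f_{0,i})(e_{1,i}+f_{1,i})\big]\ge q\zeta^2-o(1).\tag{4}$$

*Two executions.* Draw $A$ from $P_0$. For $b=0,1$, draw Bob's view $V_b$ and the actions $Z_b^n$ from $P_b(\cdot\,|A)$, independently given $A$. The triple with $b=0$ has law $P_0$, and the triple with $b=1$ is within $2\varepsilon$ of $P_1$.

Apply Alice's security to a Bob who runs the protocol with $C=1$ and outputs his view $V$. The law of $(S,C',V)$ is within $2\varepsilon$ of $P_SP_{C'}P_{V|C',S_{C'}}$. In the latter law, the view predicts $S_1$ with probability at most $1/2$ when $C'=0$. Correctness therefore forces $\Pr[C'=0]\le6\varepsilon$.

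So $S_0$ is within $O(\varepsilon)$ of being uniform and independent of $V_1$. On the other hand, $V_0$ determines $S_0$ except with probability $\varepsilon$. Continuity of conditional entropy and Fano's inequality give
$$(1-o(1))k-2\le I(S_0;V_0|V_1)\le I(A;V_0|V_1).$$

Let $L$ consist of $Z_0^n$ and the symbols $X_i$ with $Z_{0,i}=\text{keep}$. For a fixed transcript, $P_0$ is a product of three factors:

- a function of $A$;
- a function of $(V_0,Z_0^n)$;
- the indicator that the kept symbols arrive unchanged.

Hence $V_0$ is independent of $A$ given $(L,T)$. The view $V_1$ contains $T$ and is drawn from $A$ alone, so $I(A;V_0|L,V_1)=0$.

Finally, $V_1$ contains $X_i$ whenever $Z_{1,i}=\text{keep}$. Thus
$$I(A;V_0|V_1)\le H(L|V_1)\le2n\log3+m\sum_i\Pr[Z_{0,i}=\text{keep},\,Z_{1,i}\ne\text{keep}].$$
Each probability in the sum equals $\Pr[Z_{1,i}\ne\text{keep}]$ minus the left side of (4). It is therefore at most
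$$p+(1-p)q-q\zeta^2+o(1)=\Phi+o(1).$$
Dividing by $n$ finishes the proof. ∎

**Proof of Corollary 1.** Let $g=(1-p)(1-q)$. Fix the first $\lceil\log m\rceil$ input bits to zero, and regard outputs that contradict this as erasures. The result is a GEC with erasure probability $1-g+O(1/m)$ whose non-erased part has capacity $m-O(\log m)$. By [1], passive parties achieve $m\min\{g,1-g\}-O(\log m)$.

The coefficient $\Phi$ is strictly smaller than this minimum, since
$$1-g-\Phi=q\zeta^2>0,\qquad g-\Phi=(1-2p)(1-\sqrt q)\big(1+\sqrt q-q(1+\zeta)\big)>0. \qquad∎$$

## 5 Conclusions

When erasures are in the minority, the noise on the surviving symbols can raise the malicious OT rate well above $pC(W_0)$. We identified the resulting capacity to first order for symmetric errors and erasures on large alphabets, and for very noisy binary-input channels. In the first family a cheating sender provably lowers the capacity, so the agreement between the passive and malicious capacities for $p\ge1/2$ does not extend to any $p<1/2$.

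The exact capacity of a general fixed GEC with $p<1/2$ remains open. It would also be interesting to find good packet schemes for other channels, such as very noisy ones with more than two inputs, and to make Protocol 1 computationally efficient.

## References

[1] R. Ahlswede and I. Csiszár. On oblivious transfer capacity. In *Information Theory, Combinatorics, and Search Theory*, LNCS 7777, 145–166, 2013.

[2] C. Cachin, C. Crépeau, J. Marcil and G. Savvides. Information-theoretic interactive hashing and oblivious transfer to a storage-bounded receiver. *IEEE Trans. Inf. Theory* 61(10), 2015.

[3] V. R. Cadambe and S. A. Jafar. Interference alignment and degrees of freedom of the K-user interference channel. *IEEE Trans. Inf. Theory* 54(8), 2008.

[4] C. Crépeau. Efficient cryptographic protocols based on noisy channels. *EUROCRYPT* 1997.

[5] C. Crépeau and J. Kilian. Achieving oblivious transfer using weakened security assumptions. *FOCS* 1988.

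[6] C. Crépeau, K. Morozov and S. Wolf. Efficient unconditional oblivious transfer from almost any noisy channel. *SCN* 2004.

[7] C. Crépeau and G. Savvides. Optimal reductions between oblivious transfers using interactive hashing. *EUROCRYPT* 2006.

[8] C. Crépeau and J. Wullschleger. Statistical security conditions for two-party secure function evaluation. *ICITS* 2008.

[9] Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith. Fuzzy extractors: how to generate strong keys from biometrics and other noisy data. *SIAM J. Comput.* 38(1), 2008.

[10] R. Dowsley and A. C. A. Nascimento. On the oblivious transfer capacity of generalized erasure channels against malicious adversaries. arXiv:1410.2862.

[11] R. G. Gallager. *Information Theory and Reliable Communication*, Section 6.2. Wiley, 1968.

[12] D. Harnik, Y. Ishai, E. Kushilevitz and J. B. Nielsen. OT-combiners via secure computation. *TCC* 2008.

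[13] Y. Ishai, E. Kushilevitz, R. Ostrovsky, M. Prabhakaran, A. Sahai and J. Wullschleger. Constant-rate oblivious transfer from noisy channels. *CRYPTO* 2011.

[14] J. Kilian. Founding cryptography on oblivious transfer. *STOC* 1988.

[15] S. Koyama and S. Watanabe. A new lower bound on oblivious transfer capacity via reverse reconciliation. arXiv:2612.46743.

[16] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu and R. Urbanke. Reed–Muller codes achieve capacity on erasure channels. *IEEE Trans. Inf. Theory* 63(7), 2017.

[17] A. C. A. Nascimento and A. Winter. On the oblivious-transfer capacity of noisy resources. *IEEE Trans. Inf. Theory* 54(6), 2008.

[18] F. Oggier and G. Zémor. Coding constructions for efficient oblivious transfer from noisy channels. arXiv:2008.13551.

[19] A. C. B. Pinto, R. Dowsley, K. Morozov and A. C. A. Nascimento. Achieving oblivious transfer capacity of generalized erasure channels in the malicious model. *IEEE Trans. Inf. Theory* 57(8), 2011.

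[20] K. S. Rao and V. M. Prabhakaran. A new upperbound for the oblivious transfer capacity of discrete memoryless channels. *ITW* 2014.

[21] G. Savvides. *Interactive Hashing and Reductions between Oblivious Transfer Variants*. PhD thesis, McGill University, 2007.

[22] S. Suda and S. Watanabe. An improved lower bound on oblivious transfer capacity using polarization and interaction. arXiv:2501.11883.

[23] S. Suda, S. Watanabe and H. Yamaguchi. An improved lower bound on oblivious transfer capacity via interactive erasure emulation. arXiv:2401.14965.

## Appendix: Construction of the Aligned Subspaces

The Reed–Muller code of order $d$ and length $N=2^j$ consists of the polynomials of degree at most $d$ on $\mathbb F_2^j$. Raising the order by a constant changes the rate by $O(j^{-1/2})$. So every $R\in(0,1)$ is the limiting rate of a sequence $\mathcal R$ of such codes. For $R=0$ we use the zero code.

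Kudekar et al. [16] proved that any such sequence achieves capacity on the erasure channel under block MAP decoding. That is, if each coordinate is retained independently with probability $\beta>R$, then the restriction is injective with probability tending to $1$.

**Lemma 4.** Let $\mathcal R$ have limiting rate $R\in[0,1)$, and fix $t$ and $\lambda$.

(a) If $\mathcal S$ contains each coordinate independently with probability $\beta\ge R$, then $\mathbb E\,\mathrm{rk}_{\mathcal S}\mathcal R=RN+o(N)$.

(b) A uniformly random polynomial map $M:\mathbb F_2^j\to\mathbb F_2^\lambda$ of degree at most $t$ is $t$-wise uniform. For every $G\subseteq\mathbb F_2^\lambda$ of density $g$, we have $\mathbb E\,\mathrm{rk}_{\{M\in G\}}\mathcal R\le gRN+o(N)$.

*Proof.* Part (a) for $\beta>R$ is the theorem just quoted. Raising the density by $\delta$ raises the expected rank by at most $\delta N$, which gives the case $\beta=R$.

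For (b), any values at $t$ points can be interpolated in degree at most $t$, so $M$ is $t$-wise uniform.

The indicator of a level set $\{M=y\}$ has degree at most $\lambda t$. The spaces $\mathbf 1_{\{M=y\}}\cdot\mathcal R$ have disjoint supports, and they all lie in the Reed–Muller code whose order is larger by $\lambda t$. Hence
$$\sum_y\mathrm{rk}_{\{M=y\}}\mathcal R\le RN+o(N).$$
The constant term of $M$ is uniform, so the $2^\lambda$ summands have equal expectations. Summing over $y\in G$ proves the bound. ∎

**Proof of Lemma 3.** Arrange the coordinates in an array with $N_1$ rows and $N_2$ columns. Let $M_0$ be an independent random polynomial map of degree at most $t$ in each column. Let $M_1$ be such a map in each row. Both masks are $t$-wise uniform. The entries of $M_0$ along a row are independent and uniform, and so are those of $M_1$ along a column.

Call $\gamma=(v,u)$ the *color* of an entry, and let $\pi(\gamma)\le1/2$ be its probability. Write $g_b(\gamma)=g_b(v)$. For a sequence $\mathbf c$ of $N_2$ colors, define:

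- $P_{\mathbf c}$, the set of rows colored by $\mathbf c$. Each row belongs to it independently with probability $\pi(\mathbf c)=\prod_j\pi(c_j)$.
- $Q_{\mathbf c,\gamma}=\{j:c_j=\gamma\}$, the set of columns where $\mathbf c$ has color $\gamma$.

The monochromatic rectangles $P_{\mathbf c}\times Q_{\mathbf c,\gamma}$ partition the array.

Let $\mathcal A_{\mathbf c,\gamma}$ be the restriction to $P_{\mathbf c}$ of a Reed–Muller code of length $N_1$ and limiting rate $\pi(\mathbf c)g_1(\gamma)$. Let $\mathcal B_{\mathbf c,\gamma}$ be the restriction to $Q_{\mathbf c,\gamma}$ of a Reed–Muller code of length $N_2$ and limiting rate $\pi(\gamma)g_0(\gamma)$; the unrestricted code depends only on $\gamma$. Define
$$\mathcal N_0=\bigoplus_{\mathbf c,\gamma}\mathcal A_{\mathbf c,\gamma}\otimes\mathbb F_2^{Q_{\mathbf c,\gamma}},\qquad
\mathcal N_1=\bigoplus_{\mathbf c,\gamma}\mathbb F_2^{P_{\mathbf c}}\otimes\mathcal B_{\mathbf c,\gamma}.$$

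Below, $\approx$ and $\lesssim$ hold up to $o(N)$, as first $N_1\to\infty$ and then $N_2\to\infty$. We claim that for $b=0,1$,
$$\mathbb E\dim\mathcal N_{\bar b}\approx\mathbb E\,\mathrm{rk}_{\mathcal S_b}\mathcal N_{\bar b}\approx N\,\mathbb Eg_b,\qquad\mathbb E\,\mathrm{rk}_{\mathcal S_b}\mathcal N_b\lesssim N\,\mathbb E[g_0g_1].\tag{5}$$

The space $\mathcal N_1$ is a direct sum, over rows and colors $\gamma=(v,u)$, of a code of rate $\pi(\gamma)g_0(\gamma)$ restricted to the entries of that color.

- Within a row, entries have color $\gamma$ independently with probability $\pi(\gamma)$. They have color $\gamma$ and lie in $\mathcal S_0$ independently with probability $\pi(\gamma)g_0(\gamma)$. Lemma 4(a) applies to both sets.
- The entries of color $\gamma$ in $\mathcal S_1$ lie in $\{M_1\in u+G_1(v)\}$, to which Lemma 4(b) applies.

Summing over rows and colors proves the assertions of (5) about $\mathcal N_1$.

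Likewise, $\mathcal N_0$ is a direct sum, over columns $j$ and sequences $\mathbf c$, of a code of rate $\pi(\mathbf c)g_1(c_j)$ restricted to $P_{\mathbf c}$. Write $c_j=(v,u)$.

- Within column $j$, rows lie in $P_{\mathbf c}$ and give an entry of $\mathcal S_1$ independently with probability $\pi(\mathbf c)g_1(c_j)$. Lemma 4(a) applies to this set and to $P_{\mathbf c}$.
- The rows of $P_{\mathbf c}$ giving an entry of $\mathcal S_0$ lie in $\{M_0\in u+G_0(v)\}$, to which Lemma 4(b) applies.

For fixed $N_2$ there are finitely many pairs $(j,\mathbf c)$. Summing over them proves the rest of (5).

Next, $\mathcal N_0\cap\mathcal N_1=\bigoplus_{\mathbf c,\gamma}\mathcal A_{\mathbf c,\gamma}\otimes\mathcal B_{\mathbf c,\gamma}$, and $\mathcal B_{\mathbf c,\gamma}$ is not random. Two applications of Lemma 4(a) give
$$\mathbb E\dim(\mathcal N_0\cap\mathcal N_1)\approx N_1\sum_\gamma g_1(\gamma)\sum_{\mathbf c}\pi(\mathbf c)\dim\mathcal B_{\mathbf c,\gamma}\approx N\,\mathbb E[g_0g_1].\tag{6}$$

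By (5), we have
$$\mathbb E\,\mathrm{nul}_{\mathcal S_b}\mathcal N_{\bar b}\approx0,\qquad\mathbb E\,\mathrm{nul}_{\mathcal S_b}\mathcal N_b\gtrsim N\,\mathbb E[g_{\bar b}-g_0g_1].$$
Since $\mathbb E|\mathcal S_b|=N\,\mathbb Eg_b$, the bound on $\Delta_b$ follows.

Finally, (5) and (6) give
$$\mathbb E\,\mathrm{nul}_{\mathcal S_b}(\mathcal N_0+\mathcal N_1)\le\mathbb E\dim(\mathcal N_0+\mathcal N_1)-\mathbb E\,\mathrm{rk}_{\mathcal S_b}\mathcal N_{\bar b}\approx N\,\mathbb E[g_{\bar b}-g_0g_1].$$
Subtracting the lower bound on $\mathbb E\,\mathrm{nul}_{\mathcal S_b}\mathcal N_b$ proves the bound on $\phi_b$. ∎
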